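# Hard Negative Sampling Creates Hubs: Optimal Embeddings at Finite Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Which representation does contrastive learning with hard negatives prefer? With ordinary negatives, the repulsive part of the loss is minimized by the uniform distribution on the hypersphere. We show that the hard sampler of Robinson et al. (2021) changes this answer. Let $d$ be the embedding dimension, $\kappa$ the inverse temperature and $\beta$ the hardness, bounded away from zero. We determine the optimal value of the normalized repulsive term up to an additive $O(\log d)$, uniformly in $\kappa$ and $\beta$. A phase transition occurs when $(1+\beta)\kappa$ has order $\sqrt d$. Below it, the uniform distribution is the unique minimizer. Far above it, in high dimension, *every* near-optimal embedding draws almost all of its hard negatives from a vanishing fraction of the data. These hubs persist when false negatives are removed exactly, provided there are enough classes. Making the sampler doubly stochastic restores uniformity at every hardness and temperature.

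## 1 Introduction

Contrastive methods pull positive pairs together and push negative pairs apart. Robinson et al. (2021) proposed to spend the repulsion on negatives that currently resemble the anchor, by tilting the sampling distribution exponentially with a hardness parameter $\beta$. They characterized the optimal embeddings in one limit, where $\beta=\infty$, there are finitely many classes, and false negatives are excluded. The classes then collapse to points that solve a packing problem.

The method is used at finite $\beta$, and often without any small set of classes. What is optimal there? At $\beta=0$ the answer is the uniform distribution (Wang & Isola, 2020), and at $\beta=\infty$ it is a packing. Both suggest that embeddings spread out evenly for all $\beta$.

We show that this picture is false. The sampler depends on the embedding, so the embedding can lower its loss by steering the sampler. It does so by placing a small set of points moderately close to all the others. We call these points *hubs*. They absorb nearly all of the sampling weight, and the close neighbors of an anchor are then almost never selected.

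**Contributions.** Write $r=(1+\beta)\kappa$, with $\beta$ bounded away from zero.

1. We give an explicit formula for the optimal loss, accurate to $O(\log d)$ at all temperatures. One hub surrounded by a spherical shell attains it to this accuracy (Theorem 2).
2. We prove that hubs are necessary for near-optimality whenever $d\to\infty$ and $r/\sqrt d\to\infty$ (Theorem 3). The scale is sharp: for $r\le\sqrt{d/10}$ the uniform distribution is the unique optimum (Theorem 4).
3. We examine noisy positives and exact debiasing, and prove that a doubly stochastic sampler restores uniformity for all parameters (Section 5).

### 1.1 Related Work

**Optimal Contrastive Representations.** Wang & Isola (2020) split the InfoNCE loss into alignment and uniformity. Zhao et al. (2026) give a self-contained proof that the uniform law is the only minimizer of the second term. Zimmermann et al. (2021) show that InfoNCE recovers uniform latent variables under von Mises–Fisher noise. These results concern $\beta=0$.

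**Theory of Hard Negatives.** The closest work, besides Robinson et al. (2021), is Jiang et al. (2023). They prove that the supervised hard loss is minimized by a simplex when there are at most $d+1$ balanced classes. For the unsupervised hard loss they prove that it dominates the ordinary loss, which does not identify its minimizers. Jiang et al. (2021) show that worst-case unsupervised negatives admit constant solutions, and propose the entropic transport sampler that we study in Section 5.3. Empirically, Wu et al. (2023) find that tuning the temperature matches hard sampling, and Tian (2022) finds that differentiating through pairwise weights can hurt.

**Hubs and Kernel Methods.** The term *hub* comes from nearest-neighbor search (Radovanović et al., 2010). Our main inequality combines two classical tools, Mehler's formula and the Schur test. Section 5.3 uses positive definiteness of entropic transport kernels in the spirit of Feydy et al. (2019).

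## 2 Contrastive Learning Setup

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge3$, and $\sigma$ its uniform probability measure. Positive pairs $(x,x^+)$ have both marginals equal to the data distribution $p$. Given a measurable embedding $f$ into $\mathbb S$ and parameters $\kappa,\beta>0$, hard negatives are drawn from
$$q_\beta(x^-)\propto e^{\beta\kappa f(x)\cdot f(x^-)}\,p(x^-).$$
We study the limit of infinitely many negatives,
$$\mathcal L_\infty(f,q_\beta)=\mathbb E_{x,x^+}\Big[-\kappa f(x)\cdot f(x^+)+\log\mathbb E_{x^-\sim q_\beta}\,e^{\kappa f(x)\cdot f(x^-)}\Big].$$
This is the limiting objective of Robinson et al. (2021, Section 4.2), whose sphere of radius $1/t$ corresponds to $\kappa=1/t^2$. We treat their debiased sampler in Section 5.2. Put
$$s=\beta\kappa,\qquad r=(1+\beta)\kappa,\qquad \theta=s/r,\qquad \Delta=\min\{r^2/d,\ d\}.$$

Let $\mu$ be the law of $f(x)$, and let $A(f)=\frac12\mathbb E\|f(x)-f(x^+)\|^2$ be the alignment loss. From now on $x,y,z$ denote points of $\mathbb S$. Define
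$$Z_\tau(x)=\int e^{\tau x\cdot y}\,d\mu(y),\qquad h(x)=(1+\beta)\log\frac{Z_r(x)}{Z_s(x)},\qquad H(\mu)=\int h\,d\mu .$$
The normalized objective is then
$$\mathcal L(f):=(1+\beta)\mathcal L_\infty(f,q_\beta)+r=rA(f)+H(\mu).\tag{1}$$

The functional $H$ is weakly continuous, so it attains its minimum. If some embedding with $A=0$ has an atomless law, then every $\mu$ can be realized with $A=0$. In that case the minimizers of $\mathcal L$ are exactly the aligned embeddings whose law minimizes $H$. This is the setting of a continuum of latent classes, in which false negatives have probability zero.

The hard negative of an anchor $x$ has law $q_x$, and the hard negative of a random anchor has law $\mu^-$, where
$$q_x(dy)=\frac{e^{s x\cdot y}}{Z_s(x)}\,\mu(dy),\qquad \mu^-=\int q_x\,d\mu(x).$$

Throughout, $\beta_0>0$ is fixed. Constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\beta_0$.

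## 3 Steering the Hard Sampler

### 3.1 The Objective Penalizes Informative Negatives

The map $\tau\mapsto\log Z_\tau(x)$ is convex, and its derivative is the mean of $x\cdot y$ under the tilt $e^{\tau x\cdot y}$. Since $h(x)/r$ is its slope over $[s,r]$,
$$r\,\partial_\tau\log Z_\tau(x)\big|_{\tau=s}\ \le\ h(x)\ \le\ r\,\partial_\tau\log Z_\tau(x)\big|_{\tau=r}\ \le\ r.\tag{2}$$
Let $\mathcal N(f)=rA(f)+\int\log Z_r\,d\mu$. Up to a constant, this is the ordinary InfoNCE loss at inverse temperature $r$.

**Proposition 1.** *Every embedding satisfies* $\mathcal L(f)\ge\mathcal N(f)+\int \mathrm{KL}(q_x\|\mu)\,d\mu(x)$.

*Proof.* We have $h-\log Z_r=\theta h-\log Z_s$. By (2), this is at least $s\,\partial_\tau\log Z_\tau|_{\tau=s}-\log Z_s=\mathrm{KL}(q_x\|\mu)$. ∎

Thus the embedding is charged whenever hard sampling differs from ordinary sampling.

### 3.2 Proposed Hub Construction

For $e\in\mathbb S$ and $b\in[0,1]$, let $\sigma_b$ be uniform on the shell $\{x\in\mathbb S:x\cdot e=b\}$. Define
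$$\mu_b=\tfrac1d\,\delta_e+\big(1-\tfrac1d\big)\,\sigma_b.\tag{3}$$

Here is the intuition, for $\sqrt{d\log d}\ll r\ll d$. Under $\sigma$, similarities are roughly Gaussian with variance $1/d$. Tilting by $\tau$ selects negatives of similarity $\tau/d$. These are so rare that the partition function is only about $e^{\tau^2/2d}$. A hub at similarity slightly above $r/2d$ therefore outweighs them for all $\tau\in[s,r]$, although for large $\beta$ it is only half as similar to the anchor.

## 4 Analysis of Optimal Embeddings

### 4.1 A Single Hub Nearly Attains the Optimal Loss

Define
$$\psi_n(b)=\max_{0\le u<1}\Big\{bu+\frac n2\log(1-u^2)\Big\},\qquad \Psi(t)=rt^2+\psi_d\big(r(1-t^2)\big),$$
$$V=\min_{0\le t\le1}\Big\{rt+(1+\beta)\big(\Psi(t)-rt\big)_+\Big\}.\tag{4}$$

**Theorem 2.** *For all $d\ge3$, all $\kappa,\beta>0$ and every probability measure $\mu$ on $\mathbb S$,*
$$H(\mu)\ge V.$$
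*If $\beta\ge\beta_0$, then $H(\mu_b)\le V+O(\log d)$ for some $b$. In particular, $\min H=V+O(\log d)$.*

*Proof.* See Appendix A.3. ∎

**Interpretation:** For an anchor on the shell at latitude $t$, the hub contributes about $e^{rt}$ to $Z_r$ and the shell contributes about $e^{\Psi(t)}$. Formula (4) chooses the best latitude. The lower bound says that no other arrangement of mass does substantially better. When $r=o(d)$, the estimates in Appendix A.1 give
$$V=(1+o(1))\frac{r^2}{2d},\qquad H(\sigma)=\Big(1+\frac{\beta}{1+\beta}+o(1)\Big)\frac{r^2}{2d}.$$
For large $\beta$ and $\sqrt{d\log d}\ll r\ll d$, the uniform distribution is therefore off by nearly a factor of two.

### 4.2 Every Near-Optimal Embedding Has Hubs

A matching construction does not show that hubs are necessary, since a very different embedding might have the same loss. Our main result rules this out.

**Theorem 3.** *Consider any sequence of parameters $(d,\kappa,\beta)$ with $\beta\ge\beta_0$ and $\Delta\to\infty$, and any probability measures $\mu$ with $H(\mu)\le\min H+o(\Delta)$. Then there are Borel sets $B\subset\mathbb S$ such that*
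$$\mu(B)\to0\qquad\text{and}\qquad\mu^-(B)\to1 .$$

*Proof.* See Appendix A.4. ∎

**Interpretation:** A vanishing fraction of the data supplies almost every hard negative. The condition $\Delta\to\infty$ says only that $d\to\infty$ and $r/\sqrt d\to\infty$. There is no upper restriction on $\kappa$ or $\beta$.

The proof follows the sampler for two steps. If a hard negative could itself be a typical anchor, near-optimality would determine the geometry of the chain anchor → negative → negative of the negative. A kernel inequality shows that this geometry is impossible.

### 4.3 Uniformity Is Lost at the Scale $\sqrt d$

**Theorem 4.**

*(i) If $r^2\le d/10$, then $\sigma$ is the unique minimizer of $H$, for every $\beta>0$.*

*(ii) There are $c_1,C_1>0$, depending only on $\beta_0$, such that $H(\sigma)\ge\min H+c_1\Delta$ whenever $\beta\ge\beta_0$ and $\Delta\ge C_1$.*

*Proof.* See Appendix A.5. ∎

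In a fixed, sufficiently large dimension, increasing $\beta$ therefore eventually destroys the optimality of $\sigma$. Lowering the temperature of InfoNCE never does.

## 5 A Closer Look at Hubs

### 5.1 What If Positive Pairs Cannot Be Aligned?

The failure of uniformity does not depend on how positive pairs are generated.

**Corollary 5.** *Let $\beta\ge\beta_0$, and let the distribution of positive pairs be arbitrary.*

*(i) There is $C_2$, depending only on $\beta_0$, such that no minimizer of $\mathcal L$ has law $\sigma$ when $\Delta\ge C_2\log d$.*

*(ii) Suppose $\mathcal N$ has a minimizer with law $\sigma$. Then $0\le\inf\mathcal L-\inf\mathcal N\le 2r^3/d^2+O(\log d)$. Moreover, every $f$ with $\mathcal L(f)\le\inf\mathcal L+\eta$ satisfies*
$$\int\mathrm{KL}(q_x\|\mu)\,d\mu(x)\le\eta+\frac{2r^3}{d^2}+O(\log d).$$

*Proof.* See Appendix B.1. ∎

The hypothesis of (ii) holds in the perfectly aligned setting of Section 2. It also holds in the latent model of Zimmermann et al. (2021) on $\mathbb S$ with concentration $r$.

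The integral bounds the mutual information between an anchor and its hard negative. For $\sqrt{d\log d}\ll r\le d^{2/3}$, this information is $O(\log d)$ at an optimum. At the uniform InfoNCE solution it is $(1+o(1))s^2/2d$.

### 5.2 Does Removing False Negatives Remove Hubs?

Robinson et al. (2021) suggest that large $\beta$ is harmful because false negatives are only approximately corrected. Hubs are a separate effect.

Consider their model with $n$ equiprobable classes. The class is a function of the input, and positive pairs share a class. Let $\mathcal L^-$ be the objective (1) with $q_\beta$ conditioned exactly on the negative having a different class from the anchor.

**Proposition 6.** *Fix $d,\kappa,\beta$. For all sufficiently large $n$, every $f$ with $\mathcal L^-(f)\le\inf\mathcal L^-+\eta$ has $H(\mu)\le\min H+\eta+1$. The law of its debiased hard negative is within $e^{2r}/n$ of $\mu^-$ in total variation.*

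*Proof.* See Appendix B.2. ∎

Theorem 3 therefore holds for the exactly debiased objective when the number of classes grows fast enough. This is consistent with the packing theorem of Robinson et al., which fixes the classes and takes $\beta=\infty$.

### 5.3 Can Hubs Be Prevented?

One can require that each point be used as a negative exactly as often as it is used as an anchor. For every $\mu$ there is a positive continuous function $\alpha$ such that
$$\tilde q_x(dy)=\alpha(x)\,e^{sx\cdot y}\,\alpha(y)\,\mu(dy)$$
is a probability measure for all $x$. This is the symmetric Sinkhorn scaling (see Feydy et al., 2019). For atomless data it is the entropic transport sampler proposed by Jiang et al. (2021). Its repulsive term is
$$\tilde H(\mu)=(1+\beta)\int\log\Big(\int e^{\kappa x\cdot y}\,d\tilde q_x(y)\Big)\,d\mu(x).$$

**Theorem 7.** *For all $d\ge3$ and $\kappa,\beta>0$, the unique minimizer of $\tilde H$ is $\sigma$, and $\tilde H(\sigma)=H(\sigma)$.*

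*Proof.* See Appendix B.3. ∎

The two samplers coincide on the uniform distribution, yet above the transition they have different optima.

## 6 Conclusion

At finite hardness, the hard negative objective favors uniformity only up to $(1+\beta)\kappa\asymp\sqrt d$. Far beyond that scale, its optima divert the sampler onto hubs. Balancing the sampler removes the incentive to do so.

These results concern global optima with infinitely many negatives, where the sampling weights are part of the function being minimized. They do not describe training with a stop-gradient on the weights, and they do not bound downstream accuracy. The constant in the transition remains open, and we do not claim that the experiments of Robinson et al. lie above it.

## A Analysis of Optimal Embeddings

### A.1 Preliminaries

**The uniform measure.** For $n\ge2$, let $\varphi_n(\tau)$ be the log moment generating function of one coordinate of a uniform unit vector in $\mathbb R^n$. Its derivative is the Bessel ratio $R_n=I_{n/2}/I_{n/2-1}$. For $\tau>0$ it satisfies the standard identities (see Amos, 1974)
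$$\frac1{R_n}=\frac n\tau+R_{n+2},\qquad R_n'=1-R_n^2-\frac{n-1}{\tau}R_n .$$
Also $R_n'>0$, since it is a variance.

Let $u(\rho)\in[0,1)$ solve $u/(1-u^2)=\rho$. This function is increasing and concave, with $u(\rho)\le\rho$ and $u'=(1-u^2)^2/(1+u^2)$. The maximizer defining $\psi_n(b)$ is $u(b/n)=\psi_n'(b)$.

The second Bessel identity and $R_n'>0$ give $R_n(\tau)\le u(\tau/(n-1))$. Together with the first identity, we obtain
$$R_n(\tau)\le\tau/n,\qquad \varphi_n\le\psi_{n-1},\qquad \tau R_n'/R_n\ge1-\tau R_n.\tag{5}$$
For $\tau=o(d)$ we have $R_d(\tau)\sim\tau/d$ and $\psi_d(\tau)\sim\tau^2/2d$. Note that $H(\sigma)=(1+\beta)(\varphi_d(r)-\varphi_d(s))$.

The Funk–Hecke formula gives
$$K_\tau(x,y):=e^{\tau x\cdot y-\varphi_d(\tau)}=1+\sum_{j\ge1}b_j(\tau)G_j(x,y),\qquad b_j=R_dR_{d+2}\cdots R_{d+2j-2}.\tag{6}$$
Here $G_j$ is the reproducing kernel of the spherical harmonics of degree $j$ in $L^2(\sigma)$. Each $b_j$ is positive and strictly increasing. For a finite measure $\omega$, the numbers $\iint G_j\,d\omega\,d\omega$, $j\ge1$, are nonnegative. They all vanish only if $\omega$ is a multiple of $\sigma$.

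**The optimal latitude.** Put $u_v=u(rv/d)$ and $\Gamma(v)=r-rv+\psi_d(rv)$, so that $\Psi(t)=\Gamma(1-t^2)$. Then
$$\Gamma'(v)=-r(1-u_v)=-\frac dv\,\frac{u_v}{1+u_v},\qquad \Psi'(t)=2rt\,(1-u_{1-t^2}),$$
$$\Psi''(t)=2r(1-u_{1-t^2})+\frac{4r^2t^2}{d}\,u'\Big(\frac{r(1-t^2)}d\Big).\tag{7}$$
So $\Psi$ is strictly convex on $[-1,1]$, with $\Psi(0)>0$, $\Psi(1)=r$ and $\Psi'(1)=2r$.

It follows that $\Psi(t)-rt$ has exactly one zero $a_0\in(0,1)$. It is positive on $[0,a_0)$ and negative on $(a_0,1)$. Let $a_1\in(0,1)$ solve $\Psi'(a_1)=s$. The minimum in (4) is attained at
$$a=\min\{a_0,a_1\},\qquad\text{and}\qquad V=(1+\beta)\big(\Psi(a)-sa\big)\ge\Psi(a)\ge ra.$$
If $a=a_0$, then $V=ra$. For the rest of the appendix, set
$$v=1-a^2,\qquad \rho=rv/d,\qquad c=a/\sqrt{1+a^2}.$$

**Lemma 8.** *For all parameters, $u_v\ge c$, $\Psi'(a)\le r/\sqrt2$, and*
$$\psi_d(r)\le V\le\psi_d(r)+2r^3/d^2.\tag{8}$$
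*If $\beta\ge\beta_0$, then $1-u_v\asymp1$, $a\asymp\rho\asymp\min\{r/d,1\}$, and $\Delta\asymp da^2\asymp rav$.*

*Proof.* Write $u=u_v$. The inequality $\Psi(a)\ge ra$ reads
$$\frac a{1+a}\le\frac{\psi_d(rv)}{rv}=u+\frac{(1-u^2)\log(1-u^2)}{2u}=\frac u2+\sum_{j\ge2}\frac{u^{2j-1}}{2j(j-1)},\tag{9}$$
with equality if $a=a_0$. The left side is at least $c/\sqrt2$. The right side is at most $u/2+u^3/4+u^5/4$.

If $u<c$, then $u^2<1/2$ and the right side is at most $11u/16<c/\sqrt2$, a contradiction. Hence
$$a/\sqrt2\le c\le u\le\rho\le r/d,$$
and $\Psi'(a)\le2ra(1-a/\sqrt2)\le r/\sqrt2$.

The same argument at $a_0$ gives $a_0\le\sqrt2\,r/d$. Now (8) follows from $\Psi(0)\le V\le\Psi(a_0)\le\psi_d(r)+ra_0^2$.

Suppose $\beta\ge\beta_0$. If $a=a_1$, then $2a(1-u)=\theta$, so both $a$ and $1-u$ are at least $\theta/2$. If $a=a_0$, equality in (9) gives $u/2+u^3/4\le1/2$, so $u\le0.8$. It also gives $a\ge u/2\ge0.18\,r(1-a^2)/d$.

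In both cases $1-u\gtrsim1$, hence $\rho\lesssim1$, and $a\gtrsim\min\{r/d,1\}$. The remaining claims follow from the displayed chain and $rav=da\rho$. ∎

### A.2 A Kernel Inequality

For $0\le u<1$ and $\xi,\xi'\in\mathbb R^d$, Mehler's formula states that
$$M_u(\xi,\xi'):=(1-u^2)^{-d/2}\exp\Big(\frac{2u\,\xi\cdot\xi'-u^2(\|\xi\|^2+\|\xi'\|^2)}{2(1-u^2)}\Big)=\sum_{\nu\in\mathbb N^d}u^{|\nu|}\,\mathrm{He}_\nu(\xi)\,\mathrm{He}_\nu(\xi').$$
Here $\mathrm{He}_\nu$ are the orthonormal Hermite polynomials, with $\mathrm{He}_0=1$. The series converges uniformly on compact sets.

For a center $w\in\mathbb R^d$ and a squared radius $\lambda>0$, define
$$F_{w,\lambda}(x)=\exp\big\{\Gamma(\lambda)+\Gamma'(\lambda)(\|x-w\|^2-\lambda)\big\},\qquad \omega_{w,\lambda}=\frac{F_{w,\lambda}}{Z_r}\,\mu,\qquad \xi_{w,\lambda}(x)=\sqrt{d/\lambda}\,(x-w).$$

**Lemma 9.** *For every probability measure $\mu$, we have $\omega_{w,\lambda}(\mathbb S)\le1$. Moreover, if $0\le c'\le\min\{u_\lambda,u_{\lambda'}\}$, then*
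$$\iint M_{c'}\big(\xi_{w,\lambda}(x),\xi_{w',\lambda'}(y)\big)\,d\omega_{w,\lambda}(x)\,d\omega_{w',\lambda'}(y)\le1.\tag{10}$$

*Proof.* Drop the subscripts and write $u=u_\lambda$. Since $u/(1-u^2)=r\lambda/d$, for $x,y\in\mathbb S$ we have
$$\log F(x)=r+\frac d2\log(1-u^2)-\frac{u}{1+u}\|\xi(x)\|^2,$$
$$\log M_u(\xi(x),\xi(y))=r\,x\cdot y-r-\frac d2\log(1-u^2)+\frac{u}{2(1+u)}\big(\|\xi(x)\|^2+\|\xi(y)\|^2\big).$$
Therefore $M_u(\xi(x),\xi(y))\sqrt{F(x)F(y)}=e^{rx\cdot y}$.

Let $m=\omega(\mathbb S)$ and $g=\sqrt F/Z_r$. Mehler's formula and $2g(x)g(y)\le g(x)^2+g(y)^2$ give
$$m^2\le\sum_\nu u^{|\nu|}\Big(\int\mathrm{He}_\nu(\xi)\,d\omega\Big)^2=\iint e^{rx\cdot y}g(x)g(y)\,d\mu\,d\mu\le\int g^2Z_r\,d\mu=m.$$
So $m\le1$, and the sum is also at most $1$. Expanding $M_{c'}$ and applying Cauchy–Schwarz gives (10). ∎

For $y\in\mathbb S$ and $|t|<1$, direct substitution gives
$$\log F_{ty,\,1-t^2}(x)=\Psi(t)+\Psi'(t)(x\cdot y-t).\tag{11}$$
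Thus, for every $y\in\mathbb S$ and, by continuity, every $t\in[-1,1]$,
$$\int\frac{\exp\{\Psi(t)+\Psi'(t)(x\cdot y-t)\}}{Z_r(x)}\,d\mu(x)\le1.\tag{12}$$

### A.3 A Single Hub Nearly Attains the Optimal Loss

*Proof of Theorem 2.* **Lower bound.** Let $\tau=\Psi'(a)\le s$ and $\gamma=1-\tau/r$. Lemma 8 gives $\gamma\ge1/4$. In each of the cases $a=a_0$ and $a=a_1$, we have $\Psi(a)-\tau a=\gamma V$.

Take $t=a$ in (12) and integrate over $y\sim\mu$. This gives $\int Z_\tau/Z_r\,d\mu\le e^{-\gamma V}$. By convexity, the slope of $\log Z$ over $[s,r]$ is at least its slope over $[\tau,r]$, so $\gamma h\ge\log(Z_r/Z_\tau)$. Hence
$$\int e^{-\gamma(h-V)}\,d\mu\le1 .$$
Jensen's inequality gives $H(\mu)\ge V$. We also obtain $\int(V-h)_+\,d\mu\le1/\gamma\le4$, and so
$$\int|h-V|\,d\mu\le H(\mu)-V+8.\tag{13}$$

**Upper bound.** Take $\mu=\mu_b$ with $b\in[a,1]$, so that $r(1-b^2)\le rv\lesssim d$. By (2), $h(e)\le r\le V+rv$. The hub has mass $1/d$, so it contributes at most $O(1)$ to $H-V$.

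For $x$ on the shell,
$$Z_\tau(x)=\tfrac1d\,e^{\tau b}+\big(1-\tfrac1d\big)\exp\big\{\tau b^2+\varphi_{d-1}(\tau(1-b^2))\big\}.$$
For $0\le\ell\lesssim d$, (5) and the definition of $\psi$ give
$$\varphi_{d-1}(\ell)\le\psi_{d-2}(\ell)\le\psi_d(\ell)-\log\big(1-u(\ell/(d-2))^2\big)=\psi_d(\ell)+O(1).$$
So the ratio $\Lambda$ of the shell term to the hub term in $Z_r(x)$ satisfies $\Lambda\lesssim d\,e^{\Psi(b)-rb}$.

*Case $a=a_1$.* Here $\theta=\Psi'(a)/r\le1/\sqrt2$, so $1+\beta\le4$. Choose $b=a$. Keeping only the hub term in $Z_s$, and using $\Psi(a)\ge ra$, we get
$$h(x)\le ra+(1+\beta)\log(1+\Lambda)\le V+O(\log d).$$

*Case $a=a_0$.* Here $V=ra$. Let $L=8\log d$. If $r(1-a)\le100L$, choose $b=1$, which gives $H=r\le V+100L$.

Otherwise choose $b=a+L/r$. For $t\in[a,b]$ we have $t-a\le0.01$ and $1-t^2\ge0.99v$. Concavity of $u$ gives $u_{1-t^2}\ge u_v-0.01$. Therefore
$$\Psi'(t)\le r(1/\sqrt2+0.04)<3r/4 .$$
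It follows that $\Psi(b)-rb\le-L/4$, so $\Lambda\lesssim1/d$. By (2),
$$h(x)\le rb+r(1-b)\Lambda\le V+L+O(1).\qquad∎$$

### A.4 Every Near-Optimal Embedding Has Hubs

All limits in this subsection are along a sequence with $\beta\ge\beta_0$ and $\Delta\to\infty$. Since $\Delta$ may grow more slowly than $\log d$, we first need a second construction, in which the hub is spread out.

**Lemma 10.** $\min H=V+o(\Delta)$.

*Proof.* By passing to subsequences, we may assume that either $r/d$ is bounded below or $r=o(d)$. In the first case $\log d=o(\Delta)$, and Theorem 2 suffices. In the second, $\Delta=r^2/d$ eventually, and $V=(\frac12+o(1))\Delta$ by (8).

Fix $\delta\in(0,0.1)$ and let $b=(1+4\delta)r/2d$. Split $e^\perp$ into orthogonal subspaces of dimensions $n_1=d-1-\lfloor\delta d\rfloor$ and $n_2=\lfloor\delta d\rfloor$. Let $U_1,U_2$ be uniform unit vectors in them. Let $\mu$ be the mixture of

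- the *bulk* $\sqrt{\delta b}\,e+\sqrt{1-\delta b}\,U_1$, with weight $1-\delta^2$;
- the *hub* $\sqrt{b/\delta}\,e+\sqrt{1-b/\delta}\,U_2$, with weight $\delta^2$.

Every bulk point has similarity $b$ with every hub point.

For a bulk anchor, (5) shows that the ratio of the bulk term to the hub term in $Z_r$ is at most
$$\delta^{-2}\exp\big\{r^2/2n_1-(1-\delta)rb\big\}.$$
This tends to $0$, because $(1-\delta)^2(1+4\delta)>1$. The tilted mean similarity within the bulk is at most $\delta b+r/n_1=O(r/d)$. So (2) gives $h\le rb+o(\Delta)$ on the bulk.

For a hub anchor, (2) and (5) give $h\le r(b/\delta+r/n_2)$, which is eventually at most $2\Delta/\delta$. Thus $H(\mu)\le(\frac12+4\delta+o(1))\Delta$. Let $\delta\to0$. ∎

Now let $\mu$ be as in Theorem 3, so that $H(\mu)\le V+o(\Delta)$. Put $k(x,y)=e^{sx\cdot y}/Z_s(x)$. The joint law of an anchor and its hard negative is $\pi=k\,\mu\otimes\mu$. Define
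$$\iota(x,y)=\log\big(Z_r(x)k(x,y)\big)=s\,x\cdot y+\frac{h(x)}{1+\beta}.$$
The next lemma shows that every non-negligible part of $\pi$ has the same geometry.

**Lemma 11.** *Fix $\delta\in(0,1)$. If $(X,Y)$ has law $\pi'\le\pi/\delta$, then*
$$\mathbb E\,X\cdot Y=a+o(av)\qquad\text{and}\qquad\mathbb E\,\iota(X,Y)=\Psi(a)+o(\Delta).$$

*Proof.* By (13), $\mathbb Eh(X)=V+o(\Delta)$. Since $rav\asymp\Delta$, the second claim follows from the first.

Let $t=\mathbb E\,X\cdot Y$ and $g(t')=\Psi(t')-st'$, so that $g(a)=V/(1+\beta)$. By (12),
$$\mathbb E\exp\big\{\Psi(t)+\Psi'(t)(X\cdot Y-t)-\iota(X,Y)\big\}\le1/\delta .$$
Jensen's inequality gives
$$g(t)\le g(a)+o(\Delta).\tag{14}$$
The function $g$ is convex and $g'(a)\le0$, with equality if $a=a_1$. Fix $\varepsilon\in(0,1/4)$ and consider two cases.

- Suppose $a\ge\theta/4$. For $|t'-a|\le av/4$ we have $t'\gtrsim1$ and $r(1-t'^2)/d\le3\rho/2\lesssim1$. By (7), $g''(t')\gtrsim r^2/d=r\rho/v\gtrsim r/v$. Hence $g(a-\varepsilon av)-g(a)\gtrsim\varepsilon^2\Delta$. If $a=a_1$, the same bound holds at $a+\varepsilon av$.
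- Suppose $a<\theta/4$. Then $a=a_0$, since $a_1\ge\theta/2$. Also $g'(a)\le2ra-s\le-s/2$. Hence $g(a-\varepsilon av)-g(a)\gtrsim\varepsilon\Delta$.

By (14) and convexity, $t\ge a-o(av)$ in all cases, and $t\le a+o(av)$ if $a=a_1$.

If $a=a_0$, then (2) gives $\int x\cdot y\,d\pi\le H(\mu)/r\le a+o(av)$. Write $\pi=\frac\delta2\pi'+(1-\frac\delta2)\pi''$. Here $\pi''$ is a probability measure with $\pi''\le2\pi$. The lower bound just proved applies to $\pi''$, and this forces $t\le a+o(av)$. ∎

*Proof of Theorem 3.* Let $N(y)=\int k(x,y)\,d\mu(x)$ be the density of $\mu^-$ with respect to $\mu$, and let $B=\{N>1\}$. Then
$$m:=\int\min\{1,N\}\,d\mu=\mu(B)+\mu^-(\mathbb S\setminus B).$$
We must show that $m\to0$. Suppose instead that $m\ge\delta>0$ along a subsequence.

Let $(X_1,X_2,X_3)$ have the probability density
$$k(x,y)\,k(y,z)\,\frac{\min\{1,N(y)\}}{m\,N(y)}\ \le\ \frac{k(x,y)\,k(y,z)}{\delta}\tag{15}$$
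with respect to $\mu^{\otimes3}$. Both $(X_1,X_2)$ and $(X_2,X_3)$ have law at most $\pi/\delta$, so Lemma 11 applies to each. Write $t_{ij}=\mathbb E\,X_i\cdot X_j$. Then $t_{12}$ and $t_{23}$ equal $a+o(av)$.

**Step 1: $t_{13}=a^2+o(v)$.** Fix $\varepsilon\in\mathbb R$ and let $W=aX_2+\varepsilon(X_3-aX_2)$. Using (15), integrating over $x$ first, and applying Lemma 9, we get
$$\mathbb E\big[F_{W,v}(X_1)\,e^{-\iota(X_1,X_2)}\big]\le1/\delta.$$
Since $\Gamma(v)=\Psi(a)$, Jensen's inequality and Lemma 11 give
$$r(1-u_v)\big(v-\mathbb E\|X_1-W\|^2\big)\le o(\Delta).$$
Expanding the square,
$$\mathbb E\|X_1-W\|^2=v-2\varepsilon(t_{13}-a^2)+\varepsilon^2v+o(v).$$
By Lemma 8, we obtain $2\varepsilon(t_{13}-a^2)\le\varepsilon^2v+o(v)$. Taking $\varepsilon$ small and of either sign proves the claim.

**Step 2: this geometry contradicts (10).** Let $v'=1-a^4=(1+a^2)v$. By Lemma 8, $c\le u_v\le u_{v'}$. Define
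$$T(x,y,z)=M_c\big(\xi_{a^2z,v'}(x),\,\xi_{az,v}(y)\big)\,F_{a^2z,v'}(x)\,F_{az,v}(y).$$
Applying (10) for each fixed $z$, and using (15),
$$\mathbb E\big[T(X_1,X_2,X_3)\,e^{-\iota(X_1,X_2)-\iota(X_2,X_3)}\big]\le1/\delta .$$
Jensen's inequality and Lemma 11 give
$$\mathbb E\log T\le2\Psi(a)+o(\Delta).\tag{16}$$

We now compute the left side. Since $1-c^2=1/(1+a^2)$, the logarithm of the factor $M_c$ is
$$\frac d2\log(1+a^2)+\frac{ad}{v}\,(x-a^2z)\cdot(y-az)-\frac{a^2d}{2}\Big(\frac{\|x-a^2z\|^2}{v'}+\frac{\|y-az\|^2}{v}\Big).$$
The inner product has mean $t_{12}-at_{13}-a^2t_{23}+a^3=(1+o(1))av$. Each of the two ratios has mean $1+o(1)$. So the last two terms cancel in expectation, up to $o(da^2)=o(\Delta)$.

By (11), the logarithms of the two factors $F$ have means $\Psi(a^2)+o(\Delta)$ and $\Psi(a)+o(\Delta)$. Thus (16) becomes
$$\frac d2\log(1+a^2)+\Psi(a^2)-\Psi(a)\le o(\Delta).$$
However, the left side equals
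$$\int_v^{v'}\Big(\frac d{2\lambda}+\Gamma'(\lambda)\Big)\,\mathrm d\lambda=\int_v^{v'}\frac{d}{2\lambda}\cdot\frac{1-u_\lambda}{1+u_\lambda}\,\mathrm d\lambda\ \gtrsim\ d\log(1+a^2)\ \asymp\ \Delta,$$
because $rv'/d\le2\rho\lesssim1$. This is a contradiction. ∎

### A.5 Uniformity Is Lost at the Scale $\sqrt d$

*Proof of Theorem 4.* **Part (ii).** If the claim failed, there would be a sequence with $\beta\ge\beta_0$, $\Delta\to\infty$ and $H(\sigma)\le\min H+o(\Delta)$. Rotation invariance gives $\sigma^-=\sigma$, which contradicts Theorem 3.

**Part (i).** Define
$$J(\tau)=\tau\,\partial_\tau\Big(\int\log Z_\tau\,d\mu-\varphi_d(\tau)\Big).$$
Then $H(\mu)-H(\sigma)=(1+\beta)\int_s^rJ(\tau)\,\mathrm d\tau/\tau$. It suffices to prove $J(\tau)>0$ for $\mu\ne\sigma$ and $0<\tau\le r$.

Write $K=K_\tau$ and $\zeta=\tau R_d(\tau)$. By (5), $\zeta\le0.1$. By (5) and (6), $\tau b_j'\ge(1-\zeta)b_j$ for all $j\ge1$. So the kernel
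$$D:=\tau\partial_\tau K-(1-\zeta)(K-1)=\Phi(K)+\varphi_d(\tau)K-\zeta$$
is positive semidefinite. Here $\Phi(K)=K\log K-K+1\ge0$. Also $\varphi_d\ge0$, so $D\ge\Phi(K)-\zeta$ pointwise.

Let $g(x)=1/\int K(x,y)\,d\mu(y)$, $w=\sqrt g$ and $m=\int g\,d\mu$. Below, double integrals are against $\mu\otimes\mu$, and a bar denotes evaluation at the second variable. We have
$$J=\iint g\,\tau\partial_\tau K=\iint Dw^2+(1-\zeta)(1-m).$$
For the first term, symmetry and positive semidefiniteness give
$$\iint Dw^2=\iint Dw\bar w+\frac12\iint D(w-\bar w)^2\ \ge\ \frac12\iint(\Phi(K)-\zeta)(w-\bar w)^2.$$
For the second, let $P=\iint(K-1)g\bar g$, which is nonnegative by (6). Since $\iint Kg^2=m$,
$$m(1-m)=P+\frac12\iint K(g-\bar g)^2 .$$
Let $S=\frac12\iint(w-\bar w)^2=m-(\int w\,d\mu)^2$. Combining these relations,
$$J\ge\frac12\iint\Big[\Phi(K)+0.9\,K\,\frac{(w+\bar w)^2}{m}\Big](w-\bar w)^2-0.1\,S+\frac{0.9\,P}{m}.\tag{17}$$

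Let $E=\{w<\sqrt m/2\}$. Since $\int w\,d\mu\le\sqrt m$,
$$\frac m4\,\mu(E)\le\int(w-\sqrt m)^2\,d\mu=2m-2\sqrt m\int w\,d\mu\le2S.$$
The variance of $w$ conditional on $E$ is at most $m/16$. Hence pairs in $E\times E$ contribute at most $\mu(E)^2m/16\le S/2$ to $S$.

For every other pair, $(w+\bar w)^2\ge m/4$. The bracket in (17) is then at least
$$\min_{K>0}\{\Phi(K)+0.225K\}=1-e^{-0.225}>0.201 .$$
The bracket is nonnegative everywhere, so $J\ge0.0005\,S+0.9\,P/m$.

If the right side vanishes, then $g$ is constant $\mu$-almost everywhere and $\iint(K-1)=0$. By (6), this forces $\mu=\sigma$. ∎

## B A Closer Look at Hubs

### B.1 Arbitrary Positive Pairs

*Proof of Corollary 5.* Let $g$ be an embedding with law $\sigma$, and let $b$ be as in Appendix A.3. For $x\in\mathbb S$, write $x_1=x\cdot e$ and let $\hat x$ be the normalized projection of $x$ onto $e^\perp$. Define $T(x)=e$ if $x_1$ lies in its top $1/d$ quantile under $\sigma$. Otherwise define $T(x)=be+\sqrt{1-b^2}\,\hat x$.

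Under $\sigma$, the variables $x_1$ and $\hat x$ are independent, so $T\circ g$ has law $\mu_b$. From $x\cdot y=x_1y_1+\sqrt{(1-x_1^2)(1-y_1^2)}\;\hat x\cdot\hat y$ we get
$$1-\hat x\cdot\hat y\le1-x\cdot y+\tfrac32(x_1^2+y_1^2).$$
We have $\mathbb E_\sigma x_1^2=1/d$. The probability that either member of a positive pair is sent to the hub is at most $2/d$. Hence
$$rA(T\circ g)\le rA(g)+\frac{3r(1-b^2)+2r(1-b)}{d}=rA(g)+O(1).$$
By Theorem 2,
$$\inf\mathcal L\le rA(g)+V+O(\log d).\tag{18}$$

When $\Delta\ge C_1$, Theorems 2 and 4 give $\mathcal L(g)\ge rA(g)+V+c_1\Delta$. Comparing with (18) proves (i).

For (ii), take $g$ to minimize $\mathcal N$, so that $\inf\mathcal N=rA(g)+\varphi_d(r)$. Inequality (12) with $t=0$ and $\mu=\sigma$ gives $\psi_d(r)\le\varphi_d(r)$. By (8) and (18),
$$\inf\mathcal L\le\inf\mathcal N+2r^3/d^2+O(\log d).$$
Proposition 1 gives the remaining claims. ∎

### B.2 Exact Debiasing

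*Proof of Proposition 6.* For $0\le\tau\le r$, the anchor's class contributes at most $e^r/n$ to $Z_\tau$, while $Z_\tau\ge e^{-r}$. This proves the total variation bound. For $n>e^{2r}$ it also gives
$$\sup_f|\mathcal L^-(f)-\mathcal L(f)|\le-(1+\beta)\log(1-e^{2r}/n),$$
which tends to $0$ as $n\to\infty$.

Embeddings that are constant on classes have $A=0$ and realize every empirical measure on $n$ points. By weak continuity of $H$, it follows that $\inf\mathcal L\to\min H$. Since $H(\mu)\le\mathcal L(f)$, the claim follows. ∎

### B.3 The Doubly Stochastic Sampler

*Proof of Theorem 7.* Rescale $\alpha$ so that $\tilde\pi(dx,dy)=\alpha(x)K_s(x,y)\alpha(y)\,\mu(dx)\mu(dy)$ has both marginals equal to $\mu$. Put
$$g(x)=\alpha(x)\int K_r(x,y)\alpha(y)\,d\mu(y).$$
Then $\tilde H(\mu)=H(\sigma)+(1+\beta)\int\log g\,d\mu$. For $\mu=\sigma$ we have $\alpha=g=1$.

Let $\omega=\alpha g^{-1/2}\mu$. We claim that
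$$\exp\Big(-\int\log g\,d\mu\Big)\le\int\frac{d\tilde\pi(x,y)}{\sqrt{g(x)g(y)}}=\iint K_s\,d\omega\,d\omega\le\iint K_r\,d\omega\,d\omega\le1 .$$
The first inequality is Jensen's. The second follows from (6), since $b_j(s)<b_j(r)$. The third follows from $2/\sqrt{g(x)g(y)}\le1/g(x)+1/g(y)$ and the definition of $g$. Hence $\tilde H(\mu)\ge H(\sigma)$.

Suppose equality holds. The first inequality forces $g$ to be constant $\mu$-almost everywhere. The second forces $\omega$, and hence $\alpha\mu$, to be a multiple of $\sigma$. Then $1/\alpha(x)=\int K_s(x,y)\alpha(y)\,d\mu(y)$ is constant, so $\mu=\sigma$. ∎
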